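# Trajectory effects without a trajectory model: root-$n$ inference and a phase transition in transformed hazards regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider transformed hazards models in which risk depends on the history of a longitudinal covariate, such as its cumulative exposure, running mean or trend, and the covariate is seen only at sparse Poisson visits. Such effects are usually estimated by joint modeling, which requires a model for the trajectory. We show that no such model is needed. For $\kappa$-Hölder paths with an otherwise unspecified law, we construct a root-$n$ consistent, asymptotically normal estimator. It is valid for every $\kappa>0$ under proportional or additive hazards, and for $\kappa>1/2$ under every analytic link. This threshold is sharp. For a cumulative exposure and Box–Cox parameter $s$, the minimax rate is $n^{-1/2}$ if $s=0$, if $1/s$ is an integer, or if $\kappa>1/2$. In all other cases it is $n^{-2\kappa/(2\kappa+1)+o(1)}$, and it is attained by Padé approximation. With a bounded number of visits, the effect can fail to be identified even under proportional hazards.

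*Keywords:* Cumulative exposure, minimax rate, Padé approximation, sparse longitudinal data, survival analysis

## 1 Introduction

Let $Z(\cdot)$ be a vector of longitudinal covariates on $[0,\tau]$. Suppose that from a landmark time $\tau_0>0$ onward, the hazard of failure given the trajectory is

$$\lambda(t\mid Z)=H\{\alpha_0(t)+\beta_0^\top V(t)\},\qquad t\in\mathcal T=[\tau_0,\tau].\tag{1}$$

Here $H$ is a known increasing link, the function $\alpha_0$ and the vector $\beta_0\in\mathbb R^p$ are unknown, and

$$V(t)=AZ(t)+W(t),\qquad W(t)=\int_0^t w(t,u)Z(u)\,du,\tag{2}$$

for known matrices $A$ and $w(t,u)$. The term $AZ(t)$ carries current values. The weights $w=1$, $w=1/t$ and $w=12t^{-3}(u-t/2)$ give the cumulative exposure, the running mean and the least-squares slope of the history. The leading family of links is the Box–Cox family

$$H(x)=(1+sx)^{1/s}\quad(s>0),\qquad H(x)=e^x\quad(s=0),\tag{3}$$

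which contains the proportional ($s=0$) and additive ($s=1$) hazards models.

In most studies, $Z$ is recorded at only a few irregular visits. For $w=0$, kernel weighting gives estimators that need no model for $Z$ and converge more slowly than $n^{-1/2}$. Cao et al. (2015) developed this approach for proportional hazards, Sun, Cao and Chen (2022) for additive hazards, and Sun, Sun, Zhao and Cao (2023) for general links. It rests on the fact that one visit near $t$ nearly reveals $Z(t)$. No single visit reveals $W(t)$, and the last paper closes by noting that effects of the overall trajectory remain an advantage of joint modeling.

Joint models do handle these effects (Wulfsohn and Tsiatis, 1997; Rizopoulos, 2012; Oppong et al., 2026), but they prescribe the form or the law of the trajectory. Even the conditional score of Tsiatis and Davidian (2001), which leaves the random effects distribution free, uses a finite-dimensional family of paths. We know of no consistent estimator for (1)–(2) with $w\ne0$ when visits are sparse and the law of $Z$ is unspecified.

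This paper determines when trajectory effects can be learned in that setting, and how fast. There are three contributions.

(i) We construct an exactly unbiased estimator of an analytic function of $W(t)$ from a Poisson number of visits. It has finite variance when the paths are $\kappa$-Hölder with $\kappa>1/2$. For exponential and polynomial functions, any $\kappa>0$ suffices.

(ii) From it we obtain a root-$n$ consistent, asymptotically normal estimator of $\beta_0$, with a consistent variance estimator. The baseline, the visit intensity, the censoring law and the law of $Z$ are all unknown. The mean number of visits per subject stays fixed.

(iii) For a cumulative exposure, we find the minimax exponent for every Box–Cox link and every $\kappa\in(0,1]$. When $s>0$, $1/s$ is not an integer and $\kappa<1/2$, root-$n$ estimation is impossible and the exponent is $2\kappa/(2\kappa+1)$.

Several ingredients have earlier sources. Replacing a compensator by a sum over random sampling times appears in Rathbun et al. (2007) and Waagepetersen (2008), where covariates are also seen at events. Estimating equations that are unbiased given a latent variable go back at least to corrected scores (Stefanski, 1989). Exponentials of integrals are estimated without bias by the Poisson estimator (Wagner, 1987; Beskos et al., 2006). Other functions are treated by random truncation (Rhee and Glynn, 2015) of a Taylor series (Blanchet et al., 2015; Chopin et al., 2024).

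Chopin et al. (2024, Remark 5) observe that, for a series with a finite radius of convergence, truncation with lighter than geometric tails typically gives infinite variance. Here the data impose Poisson tails. We overcome this with a Newton series whose nodes approach the target, using interpolants as control variates in the manner of Bakhvalov (1959). The lower bound uses moment matching (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2016), with rational approximation in place of polynomial approximation.

Section 2 defines the estimators, Section 3 states the theory, and Section 4 discusses its scope. All proofs are in the supplementary material that follows.

## 2 Estimation procedure

### 2.1 Notation

There are $n$ independent and identically distributed subjects. Let $T$ and $C\le\tau$ be the failure and censoring times. Put $X=T\wedge C$, $\Delta=1(T\le C)$, $Y(t)=1(X\ge t)$ and $N(t)=\Delta1(X\le t)$. We observe $X$, $\Delta$, the visit times in $[0,X]$, and the values of $Z$ at those visits. Visits form a Poisson process with unknown intensity $\mu(t)\ge\mu_0$, where $\mu_0>0$ is known.

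Write $\theta=(a,\beta^\top)^\top$, $\theta_0(t)=(\alpha_0(t),\beta_0^\top)^\top$ and $v(t)=(1,V(t)^\top)^\top$, so that $\lambda(t\mid Z)=H\{\theta_0(t)^\top v(t)\}$. The parameter $\theta$ ranges over a compact box $\Theta$. The last $p$ coordinates of a vector $y$ are denoted by $[y]_\beta$, and $\mathbb P_n$ is the average over subjects.

### 2.2 Thinning and splitting the visits

We first remove the unknown intensity. Divide $[0,\tau]$ into $\lceil n^{2/3}\rceil$ equal bins. In a bin with total time at risk $S$, draw a Poisson number with mean $\mu_0S/2$. Keep that many of the pooled visits in the bin, chosen at random, or keep all of them if there are too few.

Assign each retained visit independently to one of four equally likely groups: *anchors* $\Pi_1$, *instruments* $\Pi_2$, *pilots* $\Pi_3$ and *corrections* $\Pi_4$. Give each visit an independent uniform mark. By Lemma 3.1, the groups may be treated as independent Poisson processes with known rate $\mu_1=\mu_0/8$.

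### 2.3 An unbiased surrogate for the hazard

Fix a subject and $t\in\mathcal T$. In order of their marks, list the pilots in $[0,t)$ as $U_1,U_2,\dots$ and the corrections in $[0,t)$ as $R_1,\dots,R_J$. Enumerate the dyadic subintervals of $[0,t)$ by

$$\mathcal B_i=\big[(i-2^\ell)2^{-\ell}t,\ (i-2^\ell+1)2^{-\ell}t\big),\qquad 2^\ell\le i<2^{\ell+1},\quad \ell\ge0 .$$

Let $\mathcal E_\ell$ be the event that $U_i$ exists and lies in $\mathcal B_i$ for every $i<2^{\ell+1}$. On this event, let $\hat Z_\ell$ be the step function equal to $Z(U_i)$ on $\mathcal B_i$ for $2^\ell\le i<2^{\ell+1}$. Put

$$\hat W_\ell=\int_0^tw(t,u)\hat Z_\ell(u)\,du,\qquad S_{j,\ell}=t\,w(t,R_j)\{Z(R_j)-\hat Z_\ell(R_j)\}.$$

Averaging $S_{j,\ell}$ over $R_j$ gives $W(t)-\hat W_\ell$.

Let $\ell_k$ be the largest integer $\ell\ge0$ with $\ell2^\ell\le k$, and set $x_k=a+\beta^\top\{AZ(t)+\hat W_{\ell_k}\}$. Writing $H[x_0,\dots,x_k]$ for the divided difference, with repeated nodes allowed, define

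$$\hat H(t;\theta)=\sum_{k\ge0}\frac{1(\mathcal E_{\ell_k},\,J\ge k)}{\Pr(\mathcal E_{\ell_k},\,J\ge k)}\;H[x_0,\dots,x_k]\prod_{j=0}^{k-1}\beta^\top S_{j+1,\ell_j}.\tag{4}$$

The probabilities are computed for independent Poisson processes of rate $\mu_1$. The sum has finitely many nonzero terms, and it is observable when $t$ is an anchor.

### 2.4 Sieve estimating equations

For a fixed width $h_0\in(0,\tau_0]$, define the instrument $\hat v(t)=(1,\hat V(t)^\top)^\top$, where

$$\hat V(t)=\mu_1^{-1}\sum_{u\in\Pi_2,\ u<t}\{w(t,u)+h_0^{-1}1(u>t-h_0)A\}Z(u).$$

It uses only earlier visits, so it is observable at a failure time.

We approximate $\theta_0(\cdot)$ by step functions on $q$ equal cells $I_1,\dots,I_q$ of $\mathcal T$. Given $\mathbb R^{p+1}$-valued functions $f_1$ and $f_2$, let

$$\psi_j(\theta)=\int_{I_j}f_1(t;\theta)\,dN(t)-\mu_1^{-1}\sum_{t\in\Pi_1\cap I_j}Y(t)f_2(t;\theta),\qquad \Psi_j=|I_j|^{-1}\mathbb P_n\psi_j.\tag{5}$$

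We solve in each cell and then average:

$$\hat\theta_j\in\operatorname*{argmin}_{\theta\in\Theta}|\Psi_j(\theta)|,\qquad \hat\beta=q^{-1}\sum_{j=1}^q[\hat\theta_j]_\beta.\tag{6}$$

The *Newton-series estimator* $\hat\beta_{\rm N}$ uses

$$f_1=\hat v,\qquad f_2=\hat v\hat H,\qquad q=\lceil\sqrt n/\log n\rceil.$$

### 2.5 Padé estimating equations for rough paths

A second estimator is needed when the Hölder exponent satisfies $\kappa\le1/2$ and $H$ is given by (3) with $s>0$ and $\nu=1/s$ not an integer. Suppose $A=0$. Put $\rho=2\kappa/(2\kappa+1)$ and define the integer $k=k_n$ by

$$k^k\le n^{1/(2\kappa+1)}<(k+1)^{k+1}.\tag{7}$$

Then $k\asymp\log n/\log\log n$ and $(\log k)^k=n^{o(1)}$.

Let $m=\lceil\nu\rceil$. Let $u_i\in(0,1)$ and $\gamma_i>0$ be the nodes and weights of the $k$-point Gauss rule for the Beta$(m-\nu,1-m+\nu)$ distribution. This rule integrates polynomials of degree less than $2k$ exactly. Define the polynomials

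$$Q(z)=\prod_{i=1}^k(1+u_iz),\qquad P(z)=(1+z)^mQ(z)\sum_{i=1}^k\frac{\gamma_i}{1+u_iz}.$$

Their ratio $P/Q$ is a Padé-type approximation to $(1+z)^\nu$.

Take $\ell=\ell_k$ and $\hat x=a+\beta^\top\hat W_\ell$. For a polynomial $F(z)=\sum_jF_jz^j$, put

$$\hat F=\sum_jF_j\,\frac{1(\mathcal E_\ell,\,J\ge j)}{\Pr(\mathcal E_\ell,\,J\ge j)}\prod_{i=1}^j\frac{s\beta^\top S_{i,\ell}}{1+s\hat x}.\tag{8}$$

The *Padé estimator* $\hat\beta_{\rm P}$ is (6) with

$$f_1=\hat v\hat Q,\qquad f_2=\hat vH(\hat x)\hat P,\qquad q=\lceil n^\rho(\log k)^{-2k}\rceil,$$

where $f_1=f_2=0$ off $\mathcal E_\ell$. Thus the denominator weights the failures and the numerator weights the time at risk.

## 3 Asymptotic theory

### 3.1 Notation and regularity conditions

Let $|\cdot|$ denote the Euclidean or operator norm, and let $y^{\otimes2}=yy^\top$. For a function of $\theta$, let $\|\cdot\|_{(d)}$ be the largest supremum over $\Theta$ of its partial derivatives of orders $0,\dots,d$. Fix $\kappa\in(0,1]$, $\sigma\in[0,1]$, $L\ge\max(1,\mu_0)$, $c_0>0$ and a compact set $\mathcal Z$.

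**(C1)** Almost surely, $Z$ takes values in $\mathcal Z$ and $|Z(t)-Z(u)|\le L|t-u|^\kappa$. The weight $w$ is bounded and measurable, vanishes for $u>t$, and satisfies $\int_0^\tau|w(t,u)-w(t',u)|\,du\le L|t-t'|$ on $\mathcal T$.

**(C2)** $T$ and $C$ are independent given $Z$. For each $t\in\mathcal T$, the smallest eigenvalue of $E\{Y(t)v(t)^{\otimes2}\}$ is at least $c_0$.

**(C3)** The visits form a Poisson process independent of $(Z,T,C)$. Its intensity is $L$-Lipschitz and takes values in $[\mu_0,L]$.

**(C4)** The function $\alpha_0$ is $L$-Lipschitz, and $\theta_0(t)$ lies in $\Theta$ at distance at least $c_0$ from the boundary.

**(C5)** Let $\mathcal I$ be a compact interval containing $\theta^\top v(t)$ for all $\theta\in\Theta$, all $t\in\mathcal T$ and all measurable $\mathcal Z$-valued paths. On $\mathcal I$ we have $H>0$, $H'>0$ and, for some constant $L_H$,
$$|H^{(k)}|\le L_H^{k+1}(k!)^{1-\sigma}\qquad(k\ge0).$$

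**(C6)** With $\bar v$ a bound for $|v(t)|$, the width $h_0$ satisfies $2|A|Lh_0^\kappa\,\bar v\max_{\mathcal I}H'\le c_0\min_{\mathcal I}H'$.

Let $\mathcal P_\kappa$ be the set of laws satisfying (1) and (C1)–(C6). The letter $D$ denotes a large constant that may change between occurrences but is uniform over $\mathcal P_\kappa$.

*Remark 1.* The derivative bound in (C5) holds with $\sigma=0$ for every link analytic on $\mathcal I$. This includes (3), for which we always assume $\mathcal I\subset(-1/s,\infty)$ when $s>0$. It holds with $\sigma=1$ when $s=0$ or $1/s$ is an integer. Condition (C6) is vacuous if $A=0$, and $h_0$ does not shrink with $n$.

*Remark 2.* Sun et al. (2023) specify only the mean visit rate and bound the number of visits, although their simulations use Poisson visits. Proposition 3.7 shows that such a bound cannot be retained for trajectory effects.

### 3.2 The thinned visits and the surrogate hazard

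**Lemma 3.1.** *Consider the joint law, over all subjects, of $(Z,T,C)$ and the four groups of visits. Uniformly over $\mathcal P_\kappa$, it is within $o(1)$ in total variation of the following law. Subjects are independent, and the groups are the restrictions to $[0,X]$ of four independent Poisson processes of rate $\mu_1$, independent of $(Z,T,C)$.*

All expectations involving $\Pi_1,\dots,\Pi_4$ are henceforth taken under the latter law, with the four processes defined on all of $[0,\tau]$. By the lemma, statements about convergence in probability or in distribution transfer to the actual data.

**Theorem 3.2 (Unbiased surrogate).** *Assume (C1) and (C5). For all $t\in\mathcal T$ and $\theta\in\Theta$,*
$$E\{\hat H(t;\theta)\mid Z\}=H\{\theta^\top v(t)\}.$$
*If $r\ge1$ and $1-1/r<\kappa+\sigma$, then for each $d$ the moment $E\{\|\hat H(t;\cdot)\|_{(d)}^r\mid Z\}$ is bounded uniformly in $t$ and $Z$.*

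### 3.3 The asymptotic properties of the estimators

Let $\tilde v(t)=E\{\hat v(t)\mid Z\}$ and $M_0(t)=E[Y(t)\tilde v(t)v(t)^\top H'\{\theta_0(t)^\top v(t)\}]$. Define

$$\phi=\frac1{|\mathcal T|}\Big[\int_{\mathcal T}M_0(t)^{-1}\hat v(t)\,dN(t)-\frac1{\mu_1}\sum_{t\in\Pi_1\cap\mathcal T}Y(t)M_0(t)^{-1}\hat v(t)\hat H\{t;\theta_0(t)\}\Big]_\beta .$$

**Theorem 3.3 (Asymptotic normality).** *Assume (C1)–(C6) and $\kappa+\sigma>1/2$. Then $\hat\beta_{\rm N}-\beta_0=O_p(n^{-1/2})$ uniformly over $\mathcal P_\kappa$. Under each law in $\mathcal P_\kappa$,*
$$\sqrt n(\hat\beta_{\rm N}-\beta_0)\to_d\mathcal N(0,\Sigma),$$
*where $\Sigma=E\phi^{\otimes2}$ is finite and positive definite. With $\dot\Psi_j$ the Jacobian of $\Psi_j$, a consistent estimator of $\Sigma$ is*
$$\hat\Sigma=\mathbb P_n\hat\phi^{\otimes2},\qquad\hat\phi=-|\mathcal T|^{-1}\sum_j[\dot\Psi_j(\hat\theta_j)^{-1}\psi_j(\hat\theta_j)]_\beta.$$

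**Theorem 3.4 (Rate for rough paths).** *In the setting of Section 2.5,*
$$\sup_{\mathcal P_\kappa}\Pr\big\{|\hat\beta_{\rm P}-\beta_0|>(\log k_n)^{3k_n}n^{-\rho}\big\}\to0 .$$

*Remark 3.* The exponent comes from the following balance. The pilot error is roughly $k^{-\kappa}$, and $k$ corrections are available with probability roughly $k^{-k}$. The stochastic error is therefore roughly $n^{-1/2}k^{(1/2-\kappa)k}$, while the Padé bias is roughly $k^{-2\kappa k}$. A Taylor polynomial of the same degree has bias $k^{-\kappa k}$, for which the balance gives only $n^{-\kappa}$.

### 3.4 Lower bounds and the minimax rate

By the *cumulative exposure model* we mean (1) with link (3), $\mathcal Z=[0,1]$ and $V(t)=\int_0^tZ(u)\,du$. We take $c_0$ sufficiently small in terms of the other fixed quantities. Infima below are over all estimators, including randomized ones.

**Theorem 3.5 (Lower bound).** *In the cumulative exposure model, let $s>0$ with $1/s$ not an integer, and let $\kappa\le1/2$. There is a constant $D_0$ such that*
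$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\sup_{\mathcal P_\kappa}\Pr\big(|\tilde\beta-\beta_0|>D_0^{-k_n}n^{-\rho}\big)\ge\tfrac12 .$$
*The bound already holds on a submodel in which $\alpha_0$ and $\mu$ are known constants.*

**Corollary 3.6 (Minimax rate).** *In the cumulative exposure model, let $\mathcal R_n$ be the infimum of those $r$ for which $\inf_{\tilde\beta}\sup_{\mathcal P_\kappa}\Pr(|\tilde\beta-\beta_0|>r)\le1/4$.*

*(a) If $s=0$, if $1/s$ is an integer, or if $\kappa>1/2$, then $\mathcal R_n\asymp n^{-1/2}$.*

*(b) In all other cases, $\mathcal R_n=n^{-2\kappa/(2\kappa+1)+o(1)}$.*

*Remark 4.* For $\kappa<1/2$, the minimax exponent is discontinuous in $s$. Of the five links fitted by Sun et al. (2023), those with $s=0,0.25,0.5,1$ allow root-$n$ estimation, and the one with $s=0.75$ does not.

**Proposition 3.7 (Bounded visits).** *In the cumulative exposure model, replace (C3) by any visit process that is independent of $(Z,T,C)$ and has at most $J_0$ points. Unless $s\in\{1,1/2,\dots,1/J_0\}$, there are two laws with Lipschitz paths and different values of $\beta_0$ that give the same distribution of the observed data.*

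## 4 Concluding remarks

Under Poisson visits, effects of a covariate history can be estimated at the parametric rate without modeling that history. For a cumulative exposure and a Box–Cox link, a power of $n$ is lost exactly when the link has a branch point and the paths have Hölder exponent below $1/2$.

The results concern rates. The estimators discard visits and give large weights to rare visit patterns, so their variances may be large. We make no claim of efficiency or of good finite-sample performance. Covariates are assumed to be measured without error.

The lower bound uses exposure accumulated before the landmark time, and censoring that depends on that exposure. The minimax rates without either feature remain open. So do the exact order at $\kappa=1/2$ in Corollary 3.6(b), and the rate for rough paths when a current value enters together with a cumulative exposure.

# Supplementary material

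Throughout, $E^*$ denotes expectation with $Z$ fixed and with $U_1,U_2,\dots$ independent and uniform on $\mathcal B_1,\mathcal B_2,\dots$.

## S.1 The proof of Lemma 3.1

Condition on $(Z,T,C)$ for all subjects. Let $\bar\mu$ be the step function of bin averages of $\mu$. The squared Hellinger distance between two Poisson process laws is at most the squared $L_2$ distance between the square roots of their intensities. Replacing $\mu$ by $\bar\mu$ therefore changes the law by at most
$$n\int(\sqrt\mu-\sqrt{\bar\mu})^2\le Dn^{-1/3}$$
in squared Hellinger distance.

Under $\bar\mu$, consider a bin with total time at risk $S$. Its visits are the first $M'\sim\text{Poisson}(\bar\mu S)$ terms of an independent uniform sequence on the at-risk subject–time pairs. We may take the retained visits to be the first $M\wedge M'$ terms, where $M\sim\text{Poisson}(\mu_0S/2)$. The first $M$ terms form exactly a Poisson process of rate $\mu_0/2$.

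Chernoff's bound gives
$$\Pr(M>M')\le\exp\{-(\sqrt{\bar\mu}-\sqrt{\mu_0/2})^2S\}.$$
By (C2), $\Pr(X\ge\tau)\ge c_0$. Hence, with probability tending to one, $S\ge n^{1/3}/D$ in every bin. A union bound shows that $M\le M'$ in all bins with probability tending to one. Finally, independent assignment to four groups splits a Poisson process into four independent ones. ∎

## S.2 The proof of Theorem 3.2

**Step 1: the weights.** Given their numbers, the $U_i$ and $R_j$ are independent and uniform on $[0,t)$. Both numbers are Poisson with mean $\mu_1t\in[\mu_1\tau_0,\mu_1\tau]$. With $i=2^{\ell+1}-1$, it follows that
$$\Pr(\mathcal E_\ell)\ge(Di)^{-i}\,2^{-\ell i}\ge\exp\{-D(\ell+1)2^\ell\}.$$
Since $(\ell_k+1)2^{\ell_k}\le2k+1$,
$$\Pr(\mathcal E_{\ell_k},\,J\ge j)\ge D^{-(k+j+1)}/j!.\tag{S.1}$$

**Step 2: the size of the terms.** Maximality of $\ell_k$ gives $2^{-\ell_k}\le D\log(k+2)/(k+1)$. By (C1), on $\mathcal E_{\ell_k}$,
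$$|S_{j,\ell_k}|+|W(t)-\hat W_{\ell_k}|\le D\{\log(k+2)/(k+1)\}^\kappa.\tag{S.2}$$

The Hermite–Genocchi formula (de Boor, 2005) expresses $H[x_0,\dots,x_k]$ as the integral of $H^{(k)}(\sum_jy_jx_j)$ over the simplex of convex weights $y$, which has volume $1/k!$. The nodes lie in $\mathcal I$ and are linear in $\theta$ with bounded gradients. For fixed $d$, (C5) thus gives
$$\|H[x_0,\dots,x_k]\|_{(d)}\le D^{k+1}(k!)^{-\sigma}.$$
The product rule and (S.2) then yield
$$\Big\|H[x_0,\dots,x_k]\prod_{j<k}\beta^\top S_{j+1,\ell_j}\Big\|_{(d)}\le\{D\log(k+2)\}^{k+1}(k!)^{-\kappa-\sigma}.\tag{S.3}$$

By (S.1), the $\|\cdot\|_{(d)}$ norm of the $k$th term of (4) has conditional $L_r$ norm at most
$$\{D\log(k+2)\}^{k+1}(k!)^{1-1/r-\kappa-\sigma}.$$
This is summable when $1-1/r<\kappa+\sigma$. Minkowski's inequality proves the moment bound. The case $r=1$ justifies taking expectations term by term.

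**Step 3: the mean.** Let $x=\theta^\top v(t)$, and condition on $\mathcal E_{\ell_k}\cap\{J\ge k\}$. The pilots used in the $k$th term then have their $E^*$ law, and $R_1,\dots,R_k$ are independent of them and independent uniform. The $k$th term therefore has mean
$$E^*\Big\{H[x_0,\dots,x_k]\prod_{j<k}(x-x_j)\Big\}.$$
Newton's interpolation formula states that
$$\sum_{k<K}H[x_0,\dots,x_k]\prod_{j<k}(x-x_j)=H(x)-H[x_0,\dots,x_{K-1},x]\prod_{j<K}(x-x_j).$$
The remainder obeys the bound in (S.3) with $k=K$, so it tends to zero uniformly. Apply $E^*$ and let $K\to\infty$. ∎

## S.3 The proofs of Theorems 3.3 and 3.4

### S.3.1 A general expansion

Let $f_1,f_2$ be functions of $(Z,\Pi_2,\Pi_3,\Pi_4)$, including the marks, that are smooth in $\theta$. They may depend on $n$, as may the numbers $\delta>0$ and $\Lambda\ge1$ below. Assume the following for all $t\in\mathcal T$.

**(A1)** The envelope $\bar f(t)=\|f_1(t;\cdot)\|_{(p+2)}+\|f_2(t;\cdot)\|_{(p+2)}$ satisfies $E\{\bar f(t)^2\mid Z\}\le n\delta^2$.

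**(A2)** We have
$$E[Y(t)\{f_1(t;\theta)\lambda(t\mid Z)-f_2(t;\theta)\}]=-M(t;\theta)\{\theta-\theta_0(t)\}+e(t;\theta),$$
where $\|e(t;\cdot)\|_{(1)}\le\delta$, $\|M(t;\cdot)\|_{(1)}\le\Lambda$, and $y^\top M(t;\theta)y\ge|y|^2/\Lambda$ for all $y$ and $\theta$.

**(A3)** $\Lambda^4(q\delta+1/q)\to0$.

Let $\bar\theta_j$ and $M_j(\theta)$ be the averages of $\theta_0(t)$ and $M(t;\theta)$ over $I_j$, and put $M_j=M_j(\bar\theta_j)$. Define
$$\phi_n=|\mathcal T|^{-1}\sum_j[M_j^{-1}\psi_j(\bar\theta_j)]_\beta,\qquad \Gamma(I)=\int_I\bar f\,dN+\mu_1^{-1}\sum_{t\in\Pi_1\cap I}\bar f(t).$$

**Proposition S.1.** *Under (A1)–(A3), uniformly over $\mathcal P_\kappa$,*
$$\hat\beta-\beta_0=\mathbb P_n\phi_n+O_p\{\Lambda^6(q\delta^2+q^{-2})\},$$
$$\mathbb P_n\phi_n-E\phi_n=O_p(\Lambda\delta),\qquad |E\phi_n|\le D(\Lambda\delta+\Lambda^2/q),$$
*and $\max_j\{|\hat\theta_j-\bar\theta_j|+|\dot\Psi_j(\hat\theta_j)+M_j|\}=o_p(1)$.*

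*Proof.* **Step 1: the stochastic error.** By (1) and (C2),
$$E\{dN(t)\mid Z\}=E\{Y(t)\mid Z\}\lambda(t\mid Z)\,dt.$$
The four groups are independent of each other and of $(Z,T,C)$. Hence $E\Psi_j$ is the average over $I_j$ of the expression in (A2). Since $N$ jumps at most once and $\Pi_1$ is Poisson,
$$E\Gamma(I)^2\le D|I|\,n\delta^2.\tag{S.4}$$

On the $(p+1)$-dimensional box $\Theta$, Sobolev's inequality bounds $\|\cdot\|_{(1)}^2$ by a constant times the sum of the squared $L_2(\Theta)$ norms of the derivatives of order at most $p+2$. With (S.4), this gives
$$E\|\Psi_j-E\Psi_j\|_{(1)}^2\le Dq\delta^2.$$

Write $\Psi_j(\theta)=-M_j(\theta)(\theta-\bar\theta_j)+r_j(\theta)$ and $\zeta_j=\|r_j\|_{(1)}$. By (A2) and (C4),
$$\zeta_j\le\|\Psi_j-E\Psi_j\|_{(1)}+\delta+D\Lambda/q.$$
Therefore
$$\max_j\zeta_j=O_p(q\delta+\Lambda/q)=o_p(\Lambda^{-3}),\qquad q^{-1}\sum_j\zeta_j^2=O_p(q\delta^2+\Lambda^2q^{-2}).\tag{S.5}$$

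**Step 2: linearization.** Minimality gives $|\Psi_j(\hat\theta_j)|\le|\Psi_j(\bar\theta_j)|\le\zeta_j$. Since $|M_j(\theta)^{-1}|\le\Lambda$, we obtain
$$|\hat\theta_j-\bar\theta_j|\le2\Lambda\zeta_j,\qquad|\dot\Psi_j(\hat\theta_j)+M_j|\le D\Lambda^2\zeta_j .$$
By (S.5), with probability tending to one, every $\hat\theta_j$ is an interior minimizer of $|\Psi_j|^2$ with an invertible Jacobian. It is then a zero of $\Psi_j$, so that
$$M_j(\hat\theta_j)(\hat\theta_j-\bar\theta_j)=r_j(\hat\theta_j).$$
Replacing the arguments of $M_j(\cdot)$ and $r_j(\cdot)$ by $\bar\theta_j$ gives
$$|\hat\theta_j-\bar\theta_j-M_j^{-1}\Psi_j(\bar\theta_j)|\le D\Lambda^4\zeta_j^2.$$
Averaging over $j$ and using $[\bar\theta_j]_\beta=\beta_0$ proves the expansion.

The bounds for $\phi_n$ follow from $|\phi_n|\le D\Lambda\Gamma(\mathcal T)$, from (S.4), and from $|E\Psi_j(\bar\theta_j)|\le\delta+D\Lambda/q$. ∎

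### S.3.2 The proof of Theorem 3.3

**Step 1: the conditions.** Given $Z$, the instrument $\hat v$ is independent of $\hat H$ and has bounded moments. Theorem 3.2 with $r=2$ gives (A1) with $\delta=Dn^{-1/2}$. It also gives the identity in (A2) with $e=0$ and
$$M(t;\theta)=E\{Y(t)\tilde v(t)v(t)^\top\bar H(t;\theta)\},$$
where
$$\bar H(t;\theta)=\int_0^1H'\big[\{u\theta+(1-u)\theta_0(t)\}^\top v(t)\big]du .$$
By (C1), $|\tilde v-v|\le|A|Lh_0^\kappa$. Conditions (C2) and (C6) then give $y^\top My\ge\frac12c_0(\min_{\mathcal I}H')|y|^2$. So (A2) holds with a constant $\Lambda$, and (A3) holds by the choice of $q$. Proposition S.1 yields
$$\hat\beta_{\rm N}-\beta_0=\mathbb P_n\phi_n+o_p(n^{-1/2}).$$

**Step 2: the sieve bias.** Since $\theta_0(t)-\bar\theta_j$ averages to zero over $I_j$,
$$E\Psi_j(\bar\theta_j)=|I_j|^{-1}\int_{I_j}\{M(t;\bar\theta_j)-M_j\}\{\theta_0(t)-\bar\theta_j\}\,dt.$$
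The processes $v$ and $\tilde v$ are uniformly $\kappa$-Hölder, $\theta_0$ is Lipschitz, and $Y$ is monotone. The oscillation of $M(\cdot;\bar\theta_j)$ on $I_j$ is therefore at most $D\{q^{-\kappa}+\Pr(X\in I_j)\}$. It follows that
$$|E\phi_n|\le Dq^{-2}\sum_j\{q^{-\kappa}+\Pr(X\in I_j)\}\le Dq^{-1-\kappa}=o(n^{-1/2}).$$
Together with Proposition S.1, this proves the uniform rate.

**Step 3: the limit.** Let $j(t)$ index the cell containing $t$. Then $\bar\theta_{j(t)}\to\theta_0(t)$. Also $M_{j(t)}\to M_0(t)$, except possibly at the countably many atoms of $X$. Anchors and failure times in $\mathcal T$ almost surely avoid these atoms, so $\phi_n\to\phi$ almost surely.

The envelope $D\Gamma(\mathcal T)$ is square integrable and does not depend on $n$. Hence $\phi_n\to\phi$ in $L_2$, $E\phi=0$, and
$$\sqrt n(\hat\beta_{\rm N}-\beta_0)=\sqrt n\,\mathbb P_n\phi+o_p(1).$$
The central limit theorem gives normality. The last assertion of Proposition S.1 gives $|\hat\phi-\phi_n|\le o_p(1)\Gamma(\mathcal T)$, with a factor common to all subjects. Thus $\hat\Sigma\to\Sigma$ in probability.

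Finally, for $y\neq0$ put $y_t^\top=(0,y^\top)M_0(t)^{-1}$. Restrict to the independent event that there are no anchors, and apply Jensen's inequality. This gives
$$y^\top\Sigma y\ge D^{-1}\int_{\mathcal T}E[Y(t)\{y_t^\top\tilde v(t)\}^2]\,dt.$$
The integrand is positive because $y_t^\top M_0(t)\ne0$. ∎

### S.3.3 The proof of Theorem 3.4

**Step 1: the approximation.** The polynomials $P$ and $Q$ have degree at most $k+m$, and their nonnegative coefficients sum to at most $2^{k+m}$. The $j$th Taylor coefficient of $(1+z)^{\nu-m}$ is $(-1)^j$ times the $j$th moment of the Beta$(m-\nu,1-m+\nu)$ distribution. By exactness of the Gauss rule, the Taylor coefficients of
$$(1+z)^{\nu-m}-\sum_i\frac{\gamma_i}{1+u_iz}$$
vanish below order $2k$, and all are at most one in absolute value. Hence $\Omega(z)=Q(z)(1+z)^\nu-P(z)$ satisfies
$$|\Omega(z)|\le D^k|z|^{2k},\qquad|\Omega'(z)|\le D^k|z|^{2k-1}\qquad(|z|\le1/2).\tag{S.6}$$

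**Step 2: the mean.** Put $z=s\beta^\top\{W(t)-\hat W_\ell\}/(1+s\hat x)$, so that $H(\theta^\top v)=H(\hat x)(1+z)^\nu$. By (S.2), both $z$ and each factor in the product in (8) have $\|\cdot\|_{(p+2)}$ norm at most
$$\varepsilon=D(\log k/k)^\kappa.$$
For large $n$ we have $\varepsilon\le1/2$.

Since $A=0$, we have $\tilde v=v$. The conditioning argument in Step 3 of Section S.2 gives
$$E(f_1\mid Z)=vE^*Q(z),\qquad E(f_2\mid Z)=vE^*\{H(\hat x)P(z)\}.$$
The identity in (A2) therefore holds with
$$M=E\{Yv^{\otimes2}\bar H\,E^*Q(z)\},\qquad e=E\big[Yv\,E^*\{H(\hat x)\Omega(z)\}\big].$$
Here $2^{-k}\le Q(z)\le2^k$ and $|Q'(z)|\le k2^k$, so we may take $\Lambda=D^k$. By (S.6) and (7),
$$\|e\|_{(1)}\le D^k\varepsilon^{2k}\le(D\log k)^kn^{-\rho}.$$

**Step 3: the second moment.** Since $\kappa\le1/2$, we have $\varepsilon\sqrt k\ge1$. By (S.1), (8) and (7),
$$\{E(\bar f^2\mid Z)\}^{1/2}\le D^k\max_{j\le k+m}\varepsilon^j\sqrt{j!}\le(D\log k)^kk^{(1/2-\kappa)k}\le(D\log k)^kn^{1/2-\rho}.$$
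Thus (A1) and (A2) hold with $\delta=(D\log k)^kn^{-\rho}$.

The choice of $q$ gives $\Lambda^4q\delta\le(D/\log k)^k\to0$ and $\Lambda^4/q=n^{-\rho+o(1)}\to0$, which is (A3). Proposition S.1 now gives
$$\hat\beta_{\rm P}-\beta_0=O_p\{D^k(\log k)^{2k}n^{-\rho}\}$$
uniformly. Since $D^k=o\{(\log k)^k\}$, the theorem follows. ∎

## S.4 The proofs of the lower bounds

### S.4.1 The proof of Theorem 3.5

**Step 1: the paths.** Let $k=k_n$, $K=3k$ and $\mathcal G=\{0,1/K,\dots,1\}$. Draw $\xi$ from a law on $\mathcal G$. Given $\xi$, draw $\omega$ uniformly from the vectors in $\{0,1\}^K$ with mean $\xi$. Independently draw $B\sim\text{Bernoulli}(1/2)$.

With $\varphi(u)=\max\{0,\min(u,1-u)\}$ and $c_1=\min(1,L\tau_0^\kappa/2)$, set
$$Z(u)=c_1B\Big\{\varphi(u/\tau_0)+K^{-\kappa}\sum_{i=1}^K\omega_i\,\varphi(Ku/\tau_0-i+1)\Big\}.$$
Because $K^{-\kappa}\min(1,Kx)\le x^\kappa$ for $x\ge0$, these paths satisfy (C1). They vanish after $\tau_0$. For $t\in\mathcal T$,
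$$V(t)=Bv_*(1+K^{-\kappa}\xi),\qquad v_*=c_1\tau_0/4 .$$

**Step 2: two hypotheses.** Fix an interior point $(a_*,\beta_*)$ of $\Theta$ with $\beta_*\ne0$. Take $\alpha_0\equiv a_*$ and $\mu\equiv\mu_0$. The coefficient is $\beta_*-\delta$ under hypothesis 0 and $\beta_*$ under hypothesis 1. Under hypothesis $\iota$, let $F_\iota$ be the law of $\xi$, and let $\lambda_\iota(\xi)$ be the hazard when $B=1$. Then $|\lambda_1-\lambda_0|\le D\delta$ and
$$\lambda_1(\xi)=H(a_*+\beta_*v_*)(1+\epsilon\xi)^\nu,\qquad\epsilon=\frac{s\beta_*v_*K^{-\kappa}}{1+s(a_*+\beta_*v_*)}.$$
In particular, $|\epsilon|\asymp k^{-\kappa}$.

No failure or censoring occurs before $\tau_0$. On $[\tau_0,\tau)$, the censoring hazard is $\bar\lambda-\lambda(t\mid Z)$, where $\bar\lambda=2\max_{\mathcal I}H$. Remaining subjects are censored at $\tau$.

Thus $X$ is independent of $Z$ and has the same law under both hypotheses. Given $Z$ and $X<\tau$, the indicator $\Delta$ is Bernoulli with mean $\lambda/\bar\lambda$. The regressor $V(t)$ equals $0$ with probability $1/2$ and otherwise lies in $[v_*,2v_*]$. So (C2) and (C4) hold for small $c_0$ and $\delta$, whatever $F_0$ and $F_1$ are.

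**Step 3: moment matching.** Let $F_0$ be uniform on $\mathcal G$. Apply Lemma S.2 below with
$$b_j=-\frac{\int(\epsilon\xi)^j(\lambda_1-\lambda_0)\,dF_0}{H(a_*+\beta_*v_*)},\qquad0\le j<k,$$
and set $F_1=F_0+G$. Since $|b_j|\le D\delta$, the signed measure $G$ has total variation at most $D^kk^{2\kappa k}\delta$. Its total mass is zero. Choose
$$\delta=D_1^{-k}k^{-2\kappa k}.\tag{S.7}$$
For large $D_1$, the total variation is less than $1/(K+1)$, so $F_1$ is a probability law. The lemma also gives
$$\Big|\int(\epsilon\xi)^j\,d(F_1-F_0)\Big|+\Big|\int(\epsilon\xi)^j(\lambda_1dF_1-\lambda_0dF_0)\Big|\le D^k\delta\,1(j\ge k)\qquad(j\ge0).\tag{S.8}$$

**Step 4: the distance between the observed laws.** Reveal $B$, $X$, $\Delta$, the visit times, and each $\omega_i$ whose bump is visited. This can only add information. The law of $B$, $X$ and the visit times is common to the two hypotheses, so we condition on them. If $B=0$, the conditional laws agree.

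Suppose $B=1$ and there are $j$ visits in $[0,\tau_0]$, falling in $i\le j$ distinct bumps. Write $(x)_r=x(x-1)\cdots(x-r+1)$. Given $\xi$, a specified pattern of the revealed bits with $r$ ones has probability
$$\pi(\xi)=\frac{(K\xi)_r\,(K-K\xi)_{i-r}}{(K)_i}.$$
This is a polynomial of degree at most $j$. Since $(K)_i\ge(K/e)^i$, its absolute coefficients sum to at most $(2e)^j$.

Under $F_0$, the bits have the law of conditionally independent Bernoulli variables with a uniformly distributed success probability. Hence
$$\int\pi\,dF_0=\frac{r!\,(i-r)!}{(i+1)!}\ge4^{-j}.$$

There are at most $2^{j+1}$ values of the pair formed by the pattern and $\Delta$. If $X=\tau$, their probabilities are $\int\pi\,dF_\iota$. If $X<\tau$, they are
$$\int\pi\,\frac{\lambda_\iota}{\bar\lambda}\,dF_\iota\qquad\text{and}\qquad\int\pi\Big(1-\frac{\lambda_\iota}{\bar\lambda}\Big)dF_\iota.$$
Under hypothesis 0, each is at least $4^{-j}/D$. By (S.8), they agree under the two hypotheses when $j<k$. Otherwise they differ by at most $D^k\delta(2e/|\epsilon|)^j$.

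Average over the Poisson number $j$ and use $2\kappa\le1$. The chi-squared divergence for one subject satisfies
$$\chi^2\le D^k\delta^2\sum_{j\ge k}\frac{(Dk^{2\kappa})^j}{j!}\le D^k\delta^2\,\frac{(Dk^{2\kappa})^k\,e^{Dk^{2\kappa}}}{k!}\le D^k\delta^2k^{(2\kappa-1)k}.$$
By (7), $n\le D^kk^{(2\kappa+1)k}$. With (S.7), this gives $n\chi^2\le(D/D_1^2)^k$, where $D$ does not depend on $D_1$. For large $D_1$, the divergence $(1+\chi^2)^n-1$ between the samples tends to zero, and so does their total variation distance.

Every estimator therefore errs by at least $\delta/2$ with probability at least $1/2-o(1)$ under one of the hypotheses. By (7), $\delta\ge D_1^{-k}n^{-\rho}$, which proves the theorem. ∎

### S.4.2 The proof of Corollary 3.6

The upper bounds follow from Theorems 3.3 and 3.4 and Remark 1. Theorem 3.5 gives the lower bound in (b), since $D_0^{k_n}=n^{o(1)}$.

For (a), use the paths and censoring of Steps 1 and 2 above with $F_1=F_0$. Even if $Z$ is revealed, the divergence for one subject is at most $D\delta^2$. Taking $\delta$ to be a small multiple of $n^{-1/2}$ gives the lower bound. ∎

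### S.4.3 The proof of Proposition 3.7

Use the same construction with $\kappa=1$ and the fixed value $k=J_0+1$. Consider the $2k$ functions $\xi^j$ and $\xi^j\lambda_1(\xi)$ for $0\le j<k$. A nontrivial linear combination of them has at most $2k-1$ zeros in $[0,1]$.

For $s=0$, this follows by differentiating $k$ times and applying Rolle's theorem. For $s>0$, it is Descartes' rule of signs in the positive variable $1+\epsilon\xi$, because the exponents $0,\dots,k-1,\nu,\dots,\nu+k-1$ are distinct.

These functions are therefore linearly independent on $\mathcal G$. So there is a signed measure $G$, of total variation $O(\delta)$, such that
$$\int\xi^j\,dG=0,\qquad\int\xi^j\lambda_1\,dG=-\int\xi^j(\lambda_1-\lambda_0)\,dF_0\qquad(0\le j<k).$$
For small $\delta$, $F_1=F_0+G$ is a probability law. There are always fewer than $k$ visits, so the probabilities in Step 4 agree exactly under the two hypotheses. ∎

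## S.5 A technical lemma

**Lemma S.2.** *Let $\nu>0$ be a non-integer, $m=\lceil\nu\rceil$, $K=3k$ and $\mathcal G=\{0,1/K,\dots,1\}$. There are constants $D$, $k_0$ and $\epsilon_0$, depending only on $\nu$, with the following property. For $k\ge k_0$, $0<|\epsilon|\le\epsilon_0$ and $b\in\mathbb R^k$, there is a signed measure $G$ on $\mathcal G$ whose moments $g_j=\int(\epsilon\xi)^jdG$ satisfy*
$$g_j=0,\qquad\int(\epsilon\xi)^j(1+\epsilon\xi)^\nu\,dG=b_j\qquad(0\le j<k),$$
*and*
$$\sum_{j\ge0}|g_j|\le D^k|b|_\infty,\qquad\|G\|_{\rm TV}\le D^k|\epsilon|^{-2k-m}|b|_\infty .$$

*Proof.* **Step 1: a Hankel system.** The coefficients $a_l=\binom\nu l$ are bounded, and
$$\int(\epsilon\xi)^j(1+\epsilon\xi)^\nu\,dG=\sum_{l\ge0}a_lg_{j+l}.$$
For $l>\nu$, the beta integral gives
$$a_l=\frac{(-1)^l}{\Gamma(-\nu)\Gamma(1+\nu)}\int_0^1u^{l-\nu-1}(1-u)^\nu\,du,$$
where $\Gamma$ now denotes the gamma function. The prefactor is nonzero because $\nu$ is not an integer.

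Consider the system
$$\sum_{i=0}^{k-1}a_{k+m+i-j}\,g_{k+m+i}=b_j,\qquad0\le j<k.\tag{S.9}$$
Reverse the order of its rows and change the signs of alternate rows and columns. Its matrix then becomes, up to sign, a fixed nonzero multiple of the Gram matrix of $1,u,\dots,u^{k-1}$ for the weight $u^{m-\nu}(1-u)^\nu$ on $[0,1]$.

This weight is bounded below on $[1/4,3/4]$. The orthonormal Legendre polynomials of degree less than $k$ on that interval have coefficients of size at most $D^k$. Hence the smallest eigenvalue of the Gram matrix is at least $D^{-k}$. So (S.9) has a unique solution, and its entries are at most $D^k|b|_\infty$ in absolute value.

**Step 2: a measure with these moments.** Set all other $g_j$ with $j\le K$ equal to zero. Let $\sum_jl_{ij}\xi^j$ be the Lagrange polynomial on $\mathcal G$ for the point $i/K$. Its absolute coefficients sum to at most
$$\frac{(2K)^K}{i!\,(K-i)!}\le(4e)^K.$$
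The measure $G_b\{i/K\}=\sum_jl_{ij}\epsilon^{-j}g_j$ has the prescribed moments up to order $K$. It is linear in $b$ and satisfies $\|G_b\|_{\rm TV}\le D^k|\epsilon|^{-2k-m}|b|_\infty$. Its higher moments obey
$$\sum_{j>K}|g_j|\le\sum_{j>3k}|\epsilon|^j\,\|G_b\|_{\rm TV}\le D^k|\epsilon|^{k-m}|b|_\infty .$$

**Step 3: exact matching.** Consider the linear map
$$\mathcal L b=\Big(\int(\epsilon\xi)^j(1+\epsilon\xi)^\nu\,dG_b\Big)_{0\le j<k}.$$
By (S.9), only moments of order above $K$ contribute to $\mathcal Lb-b$. For large $k_0$ and small $\epsilon_0$, Step 2 gives $|\mathcal Lb-b|_\infty\le|b|_\infty/2$. Thus $\mathcal L$ is invertible, and its inverse has norm at most 2. The measure $G=G_{\mathcal L^{-1}b}$ has all the stated properties. ∎
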